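\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}
\newcommand{\ts}{\tilde\sigma}

\title{The Optimal Redundancy of Secure and Resilient Networks with Sublinear Repair Is a Pure Jump Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer wants an $n$-node network that stays connected after the loss of any $b$ links, and that can be reconnected with $r$ new links after the loss of any $a$ links. These are the networks that deter the attacker in the design, attack and recovery game of Chen, Touati and Zhu. Harary's theorem gives their minimum size when $r=0$. We determine the minimum size asymptotically when $b$ is fixed, $r\to\infty$, $r=o(n)$ and $a/r\to\alpha>1$. For irrational $\alpha$ it is $(\rho(\max\{\alpha,b\})+o(1))n$, where $\rho$ is given by an explicit recursion of continued fraction type. For rational $\alpha$ the same holds when $a=\fl{\alpha r}$ and $n$ tends to infinity first. The function $\rho$ is strictly increasing, yet all of its growth occurs in jumps at rational points. The optimum is achieved by networks in which almost all nodes have one of two consecutive degrees, arranged in a hierarchy.
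\end{abstract}

\section{Introduction}
An infrastructure operator can prepare for an attack by installing spare links, or respond to it by repairing the network. A basic planning question is how many spare links a given repair capacity can replace.

Chen, Touati and Zhu \cite{ctz} studied this tradeoff through a three-stage game. In their model, a link costs the same before and after the attack. The designer then deters the attacker only when the attack budget $a$, the security level $b$ and the repair budget $r$ satisfy $a\le r+b+1$. When emergency repairs are more expensive than planned construction, deterrence can pay even if $a$ is a multiple of $r$. The network must then force the attacker to cut about $\alpha=a/r$ links for each component that it splits off.

For integer $\alpha$, an $(\alpha+1)$-regular expander of large girth achieves this. One might expect a mixture of two degrees to interpolate between the integers at a proportional cost. It does not, because the attacker can follow the nodes of smaller degree through the network. For example, $\alpha=2$ requires $3/2$ links per node, while every $\alpha>2$ requires more than $8/5$. Such jumps occur in every interval.

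This paper makes three contributions.
\begin{enumerate}
\item[1)] For every $\alpha>1$, we determine the optimal number $\rho(\alpha)$ of links per node for a large repair budget that is sublinear in $n$. Theorem~\ref{thm:main} specifies the limits. The lower bound assumes nothing about the degrees or the girth.
\item[2)] We solve the underlying problem on covering trees exactly for every rational $\alpha\ge1$, for graphs and for hypergraphs of any bounded rank.
\item[3)] We show that $\rho$ is strictly increasing, is continuous at irrational points, and is the sum of its jumps.
\end{enumerate}

\subsection{Related Work}
Harary \cite{harary} found the sparsest networks that survive a given number of link removals. His networks appear in the defense games of \cite{dg,bct}, which have no repair stage, and in \cite{ctz}.

Boesch and Chen \cite{bc} introduced the least number $\lambda_k$ of links whose removal leaves at least $k$ components. Sun, Zhang and Zhang \cite{szz} studied the minimum size of a connected $n$-node graph with $\lambda_k=t$. They bounded it between $n-k+t$ and $\binom{n-k+1}{2}+t$, determined it for the two smallest and the two largest values of $t$, and asked for further values. Our problem is the version with $\lambda_k\ge t$, where $t\sim\alpha k$ and $1\ll k\ll n$. The number of links met by $k$ nodes of a regular graph of large girth is known from storage codes \cite{se}, and this count gives the construction for integer $\alpha$. For certain $\alpha<2$ our networks are evenly subdivided cubic graphs, which also arise under random failures \cite{brand}. The Moore bound for irregular graphs \cite{ahl} concerns the growth of covering trees of a given average degree. We know of no earlier determination of $\rho$.

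The proofs borrow three standard tools: message passing on trees \cite{mm}, superadditive rounding from integer programming \cite{gj}, and random lifts \cite{al}.

\subsection{Organization of the Paper}
Section~\ref{sec:form} gives the model and the results. Section~\ref{sec:trees} sets up an induction on covering trees, and Section~\ref{sec:regimes} carries it out in three regimes. Section~\ref{sec:net} returns to finite networks. Section~\ref{sec:cases} gives examples and Section~\ref{sec:concl} concludes. One lemma is proved in the Appendix.

\section{Game Formulation and Main Results}\label{sec:form}
The designer builds a network at time $0$ and pays $c_D$ per link. The attacker removes links at time $\tau$ and pays $c_A$ for each. At time $\tau+\tau_R<1$ the designer may add links at cost $c_R$ each. The designer earns the fraction of $[0,1]$ during which the network is connected, and the attacker earns the rest. An indifferent attacker attacks, and an indifferent designer does not build. The game of \cite{ctz} is the case $c_R=c_D$.

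Put $b=\fl{\tau_R/c_A}$ and $a=\fl{(1-\tau)/c_A}$, and let $r$ be the largest integer with $rc_R<1-\tau-\tau_R$. Call a network \emph{resilient} if removing at most $b$ links leaves it connected and removing at most $a$ links leaves at most $r+1$ components. Let $f=f(n;b,a,r)$ be the minimum number of links of a resilient $n$-node network.

\begin{lemma}
A connected network is left unattacked exactly when it is resilient. If $c_Df<\tau_R$, then every subgame perfect equilibrium has $f$ links and no attack.
\end{lemma}
\begin{proof}
An attack earns $1-\tau$ if it leaves more than $r+1$ components, and $\tau_R$ if it leaves between $2$ and $r+1$. This gives the first assertion. A network that is not resilient earns the designer at most $1-\tau_R$.
\end{proof}

We next define the function that governs $f$. A \emph{scheme} is a triple of integers $P=(p,d,\Delta)$ with $p,d\ge2$ and $1\le\Delta\le(p-1)d$, where $\Delta=1$ if $d=2$. It describes hypergraphs with edges of size $p$ and degrees $d$ and $D=d+\Delta$. Put $\gamma=pd-p-d$. Then $\gamma\ge1$ except for $P=(2,2,1)$, where $\gamma=0$.

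\begin{definition}\label{def:rec}
For integers $\alpha\ge1$ let $\rho_p(\alpha)=(\alpha+1)/p$. For other rationals $\alpha>1$ let
\[
\rho_p(\alpha)=\frac{d+\mu_{(p,d,1)}(\theta)}p,\qquad d=\ce\alpha,\quad\theta=\alpha+1-d .
\]
For a scheme $P$ and a rational $\theta\in(0,1]$, let $K\ge1$ be the integer for which $\beta=K(D-1)+1-1/\theta$ lies in $(0,D-1]$. Put $\ell=p+\gamma K$, $s=\ell-\gamma$ and
\begin{equation}\label{eq:mu}
\mu=\mu_P(\theta)=\frac{\ell}{\ell+KD-p\eta},
\end{equation}
where $\eta$ depends on the regime of $\beta$.
\begin{itemize}
\item \emph{Regime 1}, $\beta\ge1$: $\eta=\rho_s(\beta)$.
\item \emph{Regime 2}, $\frac1{s-1}\le\beta<1$: $1/\eta=s-\rho_2(s-1/\beta)$.
\item \emph{Regime 3}, $\beta<\frac1{s-1}$: write $\frac1\beta=s-1+\frac1{t+\theta'}$ with an integer $t\ge0$ and $\theta'\in(0,1]$. Then $\frac1\eta=s-1+\frac1{t+\mu'}$, where $\mu'=\mu_{P'}(\theta')$, $P'=(\ell,D+t\Delta',\Delta')$ and $\Delta'=(s-1)D-s$.
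\end{itemize}
\end{definition}

The denominator of $\theta$ decreases at every call, and $\theta=1$ gives $\mu=1$ at once. Hence the recursion terminates. We write $\rho=\rho_2$.

\begin{theorem}\label{thm:tree}
Let $p\ge2$ and let $\alpha\ge1$ be rational. Consider finite hypergraphs with edges of size at most $p$ such that, in the universal cover of the incidence graph, every finite vertex set $S$ meets at least $\alpha|S|$ edges. The minimum of $|E|/|V|$ over these hypergraphs is $\rho_p(\alpha)$.
\end{theorem}

\begin{theorem}\label{thm:jump}
The function $\rho$ extends to a strictly increasing function on $(1,\infty)$ that is continuous at every irrational point. Its increase over any interval is the sum of its jumps there.
\end{theorem}

\begin{theorem}\label{thm:main}
Fix an integer $b\ge0$ and a real $\alpha>1$, and put $\alpha^*=\max\{\alpha,b\}$.
\begin{itemize}
\item[(i)] If $r\to\infty$, $r=o(n)$ and $a/r\to\alpha$, then every limit point of $f/n$ lies in $[\rho(\alpha^*),\rho(\alpha^*+)]$. If also $\alpha$ is irrational or $\alpha<b$, then $f/n\to\rho(\alpha^*)$.
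\item[(ii)] If $a=\fl{\alpha r}$, then $\liminf_n f/n$ and $\limsup_n f/n$ both tend to $\rho(\alpha^*)$ as $r\to\infty$.
\end{itemize}
\end{theorem}

\section{Analysis on Covering Trees}\label{sec:trees}
The vertices of smallest degree form clusters. In the optimal design these have $K-1$ or $K$ vertices, and placing the smaller clusters is a new problem of the same kind. The difficulty is to exclude designs with other degrees or cluster sizes. We assign prices to such deviations and prove that the prices survive each step of the recursion.

\subsection{Systems and Levels}
A \emph{system} is a finite bipartite multigraph whose two classes are called \emph{vertices} and \emph{edges}, and whose incidences are called \emph{slots}. An edge may also have \emph{open} slots, which lead to no vertex but count toward its size. Each vertex has a rational \emph{demand} $\xi_v$, and each edge has a rational \emph{supply} $y_e$.

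A \emph{patch} is a finite subtree of the universal cover that contains all edges at each of its vertices. A patch with vertex set $S$ has $1+\sum_S(\deg v-1)$ edges. Its \emph{excess} is its total demand minus its total supply. The system is \emph{bounded} if the excesses are bounded above, and \emph{feasible} if none is positive. When all supplies are $1$, the \emph{weight} of $v$ is $w_v=\xi_v+1-\deg v$, so the weight of a patch is its excess plus one.

In a bounded system, the \emph{level} $T_v$ or $T_e$ is the largest excess of a patch that contains a lift of $v$ or $e$. For a slot $i=(v,e)$, the \emph{claim} $m_i\ge0$ is the most excess that can be gained by growing the patch $\{e\}$ through $i$. Open slots have claim $0$. The \emph{offer} $o_i$ is $y_e$ minus the claims of the other slots of $e$. Then
\begin{equation}\label{eq:claim}
m_i=\Big(\xi_v-\sum_{i'\text{ at }v,\ i'\ne i}o_{i'}\Big)_+,
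\end{equation}
\begin{equation}\label{eq:level}
T_v=\xi_v-\sum_{i\text{ at }v}o_i,\qquad T_e=m_i-o_i=\max\{T_v,-o_i\}.
\end{equation}
In particular $T_v\le T_e$, with equality if $m_i>0$. By induction on the depth of a patch, any numbers that satisfy \eqref{eq:claim} with ``$\ge$'' bound the claims from above. We call them a \emph{supersolution}.

\begin{lemma}\label{lem:tools}
\begin{itemize}
\item[(i)] A system with nonnegative supplies is feasible if and only if some cover of it has an \emph{allocation}, that is, a distribution of each supply among the slots of its edge that meets all demands.
\item[(ii)] Attach real numbers to the vertices of a connected system that has a cycle. If their sums over patches are bounded above, their total is at most $0$.
\item[(iii)] Join some open slots to a new vertex. If its demand is at most the sum of their offers with the largest one omitted, no claim changes.
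\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is Hall's theorem with a compactness argument, since allocations lift to the universal cover. For (ii), the universal cover of a connected spanning subgraph with one cycle contains subtrees with $N$ lifts of every vertex, for every $N$. Part (iii) follows from \eqref{eq:claim}.
\end{proof}

\subsection{The Induction Hypothesis}
Put $Y=K(d-1)+1$ and $\Gamma=(\ell-1)D-\ell$. Put $\sigma=(1-\mu)/D$ if $\gamma\ge1$, and $\sigma=0$ if $\gamma=0$. Call the pair $(p,\alpha)$ \emph{exceptional} if $p=2$ and $1<\alpha<2$.

\begin{lemma}\label{lem:num}
We have $0<\eta\le(\ce\beta+1)/s\le D/s\le Y$ and $\gamma/(\gamma+D)<\mu\le1$. If $(p,\alpha)$ is not exceptional, then $\rho_p(\alpha)\le\fl\alpha$. If it is exceptional, then $(\rho(\alpha)-1)\ce{1/\theta}\le1$. Consequently $\eta\le\beta$ in Regimes 1 and 2.
\end{lemma}
\begin{proof}
By induction, the value of $\mu$ used in computing $\eta$ lies in $(0,1]$. This bounds $\eta$, and \eqref{eq:mu} then bounds $\mu$. The second assertion follows from $\rho_p(\alpha)\le(\ce\alpha+1)/p$. In the exceptional case,
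$1/(\rho-1)=3K+2-2\eta\ge2K+1-\fl\beta=\ce{1/\theta}$.
\end{proof}

A \emph{rounding} is a nondecreasing superadditive function $\Pi$ with $\Pi(0)=0$ and $\Pi(z+1)=\Pi(z)+1$. Every rounding satisfies $\fl z\le\Pi(z)\le z$. For rationals $0<\eta\le\beta$, the function
\[
\Pi_{\beta,\eta}(z)=\max\{i\eta-i':\ i\in\mathbb Z_{\ge0},\ i'\in\mathbb Z,\ i\beta-i'\le z\}
\]
is a rounding with $\Pi_{\beta,\eta}(\beta)\ge\eta$. By Lemma~\ref{lem:num}, $\Pi_{\alpha,\rho_p(\alpha)}(z)$ equals $\fl z$ if $(p,\alpha)$ is not exceptional. Otherwise it equals $\fl z+(\rho-1)\fl{(z-\fl z)/\theta}$.

\begin{definition}
A \emph{$(P,\theta)$-system} is a bounded system with unit supplies and edges of size $p$. Each vertex has nonnegative integer labels $x,h,j$, and it has
\[
\text{degree } d+\Delta x+h,\qquad\text{weight }(1+j)\theta-x,\qquad\text{cost } x-\mu+\sigma h-\psi .
\]
We require $j=\psi=0$ except in two cases.
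\begin{itemize}
\item If $\gamma=0$, any $j$ is permitted, and $\psi=\mu(j/2+c/6)$ with $c=\min\{(x-1)_+,\fl{j/2}\}$.
\item If $P=(2,d,1)$, $d\ge3$ and $K=1$, any $j\le h/(d-1)$ is permitted, and $\psi=2\mu j/(3d)$.
\end{itemize}
We set $c=0$ when $\gamma\ge1$. Open slots are permitted only if $d\ge3$. An open slot on $e$ costs
\[
\sigma+\frac{\nu+\mu}{p(\nu+\theta)}\,(T_e+1),\qquad\text{where $\nu$ is any fixed number with } 0<\nu\le\frac{\gamma}{(p-1)\Delta}.
\]
\end{definition}

\begin{proposition}\label{prop}
Every $(P,\theta)$-system has nonnegative total cost. Cost zero is attained by a feasible system with no open slots, $h=j=0$ and $x\in\{0,1\}$.
\end{proposition}

We prove Proposition~\ref{prop} by induction on the denominator of $\theta$. Theorem~\ref{thm:tree} follows from it and from the next lemma. For integer $\alpha$ the minimum is attained by $(\alpha+1)$-regular systems, in which all weights vanish.

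Put $\omega=1/p$ for integer $\alpha$, and $\omega=(1-\sigma)/p$ otherwise. Since $\sigma\le1/(\gamma+D)$,
\begin{equation}\label{eq:omega}
\omega\ge\frac1{p+1},\qquad\omega\ge\frac{\rho_p(\alpha)}{\ce\alpha+1}.
\end{equation}
The second bound is an equality unless $(p,\alpha)$ is exceptional.

\begin{lemma}\label{lem:hall}
Suppose that $\alpha$ is a positive integer, or that Proposition~\ref{prop} holds for the scheme $(p,d,1)$ and the number $\theta$ associated with $\alpha$. Consider a feasible system with unit supplies, edges of size at most $p$ and demands $\alpha+h_v+j_v\theta$. Assume that the labels $j_v$ are permitted, with $j_v=\psi_v=0$ for integer $\alpha$. Then, with $x_v=\deg v-d-h_v$,
\[
|E|\ge\sum_v\big(\rho_p(\alpha)+\omega h_v+\psi_v/p\big).
\]
In particular, each summand $z\ge0$ added to a demand raises the bound by at least $\omega\,\Pi_{\alpha,\rho_p(\alpha)}(z)$.
\end{lemma}
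\begin{proof}
Let $\alpha$ be an integer. A vertex whose degree equals its demand takes the whole supply of its edges in any allocation. Delete it with these $\xi_v\ge(\xi_v+1)/p$ edges, and repeat. At the end every degree is at least $\xi_v+1$, and counting slots finishes the proof.

Otherwise take many copies of the system. Fill all edges to size $p$ by joining them to one vertex of a fixed feasible system with edges of size $p$. Feasibility gives $x_v\ge0$. Now use $p|E|=\sum(d+x+h)$ and Proposition~\ref{prop}, and let the number of copies grow.
\end{proof}

\subsection{Contraction of Clusters}
Take a $(P,\theta)$-system. We first arrange that $x=0$ implies $h=j=0$. Let $v$ have $x=0$. In $d$ copies of the system, replace the copies of $v$ by $d+h$ vertices of the same weight, each taking copies of $d$ cyclically consecutive slots of $v$. If $\gamma\ge1$, lower their label $j$ to $0$. If $\gamma=0$, replace each by a path of $1+j$ vertices of weight $\theta$. These steps preserve boundedness and do not raise the cost per copy.

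A \emph{cluster} is a component formed by the edges and the vertices with $x=0$. It is a tree by Lemma~\ref{lem:tools}(ii). Replace each cluster with $K-y$ vertices by one edge of supply $y\le K$; its size is $\ell-\gamma y$. Give each remaining vertex the demand $K(\deg v-1)+w_v/\theta$. A patch of weight $w$ that consists of whole clusters and remaining vertices now has excess $w/\theta-K$. So this \emph{reduced system} is bounded.

Put $z_v=(x-1)Y-c$ and $u_v=Kh+j-c$. Then $\xi_v=x_v\beta-z_v+u_v$. Define the \emph{value} of $v$ as $x_v\eta-z_v+\pi_v$, where
\[
\pi_v=h\eta/D+j/3\quad(\gamma\ge1),\qquad\pi_v=u_v/2-c/3\quad(\gamma=0).
\]
Note that $\pi_v\le u_v$. The identity $(\ell-1)\Delta=\Gamma-\gamma Y$ gives
\begin{equation}\label{eq:deg}
(\ell-1)\deg v-\ell-x_v\Gamma-\gamma(u_v-z_v)=(p-1)h-\gamma j\ge0 .
\end{equation}
Define the \emph{fee} of an open slot on $e$ as $\Lambda(T_e+K)-\eta/D$. Here $T_e\ge-K$ is the level in the reduced system, and
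\begin{equation}\label{eq:Lambda}
p\Lambda=\frac{\ell}{p}\cdot\frac{1/\nu+1/\mu}{1/\nu+1/\theta}\ \ge\ \frac{N-\eta}{N-\beta},\qquad N=\frac1\nu+Y+K\Delta\ge4 .
\end{equation}
The inequality follows from $1/\theta=Y+K\Delta-\beta$, from $\ell/(p\mu)=Y+K\Delta/p-\eta$, and from the bound on $\nu$.

The \emph{balance} is the sum of the supplies and the fees minus the sum of the values. The supplies add up to $K/p$ times the number of original slots, minus $Y$ times the number of vertices with $x=0$. Using $pY-Kd=\ell$ and comparing term by term, we obtain
\begin{equation}\label{eq:bal}
\text{total cost}=\frac{p\mu}{\ell}\cdot\text{balance}.
\end{equation}
It remains to show that the balance is nonnegative.

\subsection{Removal of High Levels}
Fix a threshold $T_0\ge0$. Call a vertex or edge \emph{high} if its level is at least $T_0$, and \emph{low} otherwise. A \emph{core} is a component spanned by the high vertices and edges of one level. Its \emph{inlets} are the slots from its vertices to edges outside it, which have higher levels. Its \emph{outlets} are the slots of its edges that are open or leave the core. All these slots have claim $0$.

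Each core collects a \emph{toll} at every outlet. The toll is added to the value of the vertex at that outlet, or is deducted from the fee if the outlet is open. The \emph{net} of a core is its supply minus its value, plus the tolls that it collects, minus the tolls that it pays.

The \emph{low system} is obtained by deleting all high vertices and edges. For each slot of a low vertex on a high edge $e$, we add $T_e$ to the demand of that vertex. By \eqref{eq:level}, the low levels do not change. If all nets are nonnegative and the fees cover the tolls, it suffices to show that the low system has nonnegative balance.

\begin{lemma}\label{lem:core}
Let a core have level $T$, Euler characteristic $\chi\le1$, $O$ outlets, and $I$ inlets with levels $T_1,\dots,T_I$. Put $X=\sum x_v$ and $y=\sum y_e-\sum(u_v-z_v)$. For every rounding $\Pi$,
\begin{gather}
y=X\beta+\sum T_i-\chi T\ \ge\ X\Pi(\beta)+\sum\Pi(T_i)-\chi\Pi(T),\label{eq:y}\\
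O\ge\chi\ell+X\Gamma-\gamma y-(\ell-1)I.\label{eq:O}
\end{gather}
Let $\phi(z)=z/(\ell+\gamma z)$. If the toll at each level $T'\ge T$ is $\phi(\Pi(T'))$, the net is at least
\begin{equation}\label{eq:net}
X\big[\Pi(\beta)+\phi(\Pi(T))\,(\Gamma-\gamma\Pi(\beta))-\eta\big],\qquad\text{and}\quad\Gamma\ge\gamma\Pi(\beta).
\end{equation}
\end{lemma}
\begin{proof}
Sum \eqref{eq:level} over the core, and use $m_i-o_i=T$ on its internal slots. This gives the equality in \eqref{eq:y}. Since $y$ is an integer, the inequality follows by applying $\Pi$ to $y+T$ if $\chi=1$, and to $y$ if $\chi\le0$. Counting slots gives
\[
O=\chi\ell+\sum\big((\ell-1)\deg v-\ell\big)-(\ell-1)I-\gamma\sum y_e,
\]
so \eqref{eq:deg} yields \eqref{eq:O}.

Write $\phi_0=\phi(\Pi(T))$ and $\lambda=1-\gamma\phi_0>0$, so that $\lambda\Pi(T)=\ell\phi_0$. The net is at least $y-X\eta+O\phi_0-\sum\phi(\Pi(T_i))$. Substitute \eqref{eq:O} and then \eqref{eq:y}. The terms with $\chi$ cancel. What remains is the expression in \eqref{eq:net} plus
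\[
\sum_i\big[\lambda\Pi(T_i)-\phi(\Pi(T_i))-(\ell-1)\phi_0\big].
\]
Each bracket vanishes at $\Pi(T_i)=\Pi(T)$ and increases beyond that point. Finally, $\Gamma\ge\gamma(D-1)\ge\gamma\beta$.
\end{proof}

\section{Optimal Design in the Three Regimes}\label{sec:regimes}

\subsection{Regime 1: $\beta\ge1$}
Take $T_0=0$, $\Pi=\Pi_{\beta,\eta}$ and tolls $\phi(\Pi(T))\le\Pi(T)/\ell$. All nets are nonnegative by \eqref{eq:net}. Since $\eta\le\beta$, \eqref{eq:Lambda} gives $\Lambda\ge1/p\ge\eta/D$. Hence a fee is at least $T_e/\ell$ when $T_e\ge0$, which covers the toll. It is at least $\eta T_e/D$ when $T_e<0$.

The low system is feasible. Its supplies are positive integers, so its edges have size at most $s$. We bring it into the form of Lemma~\ref{lem:hall} by four changes. Each preserves feasibility by Lemma~\ref{lem:tools}.
\begin{enumerate}
\item[1)] Take many copies and join all open slots to one new vertex. Give it demand $\beta+i$ and value $\eta+i\eta/D$, where the integer $i$ is the sum of the offers of these slots, less a bounded amount. The balance rises by at most a constant, which is negligible per copy.
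\item[2)] Replace each edge of supply $y$ by $y$ parallel edges of supply $1$.
\item[3)] The demand of a vertex contains $x-1$ terms $\beta-Y$, each of value $\eta-Y$. If $\gamma=0$, combine $c$ of them with two units of $j$ each. Such a combination has demand $\beta-(K-1)$ and value $\eta-5/6-(K-1)$. Add $K-1$ edges of size one at the vertex. This leaves an extra demand $\beta$ of value $\eta-5/6\le\eta/2$.
\item[4)] If $\beta>Y$, drop the remaining terms $\beta-Y$, whose values are at most $0$. Otherwise replace each by a new vertex of demand $\beta$ and value $\eta$, joined to the old vertex by $Y$ parallel edges of size two.
\end{enumerate}
Now every vertex has demand $\beta$ and value $\eta$, plus extra terms. Apply Lemma~\ref{lem:hall} to the pair $(s,\beta)$. If $\gamma\ge1$, then \eqref{eq:omega} gives $\omega\ge\eta/D$ and $\omega\ge1/\ell$. It also gives $\omega\ge1/3$ if some $j>0$, because then $s=2$. If $\gamma=0$, then $\beta\le2$ and $\omega=1/2$. Thus every extra demand $z$ has value at most $\omega\Pi(z)$, and the balance is nonnegative.

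For $\theta=1$ this argument uses only the integer case of Lemma~\ref{lem:hall}, so it also starts the induction.

\subsection{Regime 2: $1/(s-1)\le\beta<1$}
In this regime the roles of vertices and edges are exchanged by the following lemma.

\begin{lemma}\label{lem:refl}
Let $k\ge3$ be an integer, let $1<L\le k-1$ be rational, and put $\alpha=k-L$. Suppose that Lemma~\ref{lem:hall} applies to $(2,\alpha)$. Put $\rho=\rho(\alpha)$ and $\kappa=\max\{\frac13,\frac{k-\rho}{k+2}\}$. Consider a feasible system with supplies $L$, edges of size at most $k$, and demands $1+i_vL+\delta_v$, where $i_v\in\mathbb Z_{\ge0}$ and $\delta_v\ge0$. Then
\[
(k-\rho)|E|\ge\sum_v\Big(1+\kappa i_v+\frac{\Pi_{\alpha,\rho}(\delta_v)}{3k}\Big).
\]
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Here $s\ge3$, so $\gamma\ge1$ and $j=0$. Take $T_0=0$. At levels $T\ge1$ we charge the toll $\phi(\fl T)\le\fl T/(s+2)$. These cores have nonnegative nets by \eqref{eq:net}, because $\Gamma\ge2\ell-3\ge\ell+\gamma$ and $\eta<1$.

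At levels $T<1$ we charge $\Pi(T)/(3\ell-3)$, where $\Pi=\Pi_{\beta,\eta}$. A toll at any level $T$ is then at most $\Pi(T)/\ell$, so the fees cover the tolls as before. By \eqref{eq:y}, a core of level $T<1$ has net at least
\[
\Big(1-\frac1\ell\Big)\sum\Pi(T_i)+\Big(\frac O{3\ell-3}-\chi\Big)\Pi(T).
\]
This is nonnegative if $T=0$, if $\chi\le0$, if $I\ge2$, or if some $T_i\ge2$. Otherwise $X\ge1$, since a core without vertices has an integer level. If $I=0$, then $y\le X-1$, and \eqref{eq:O} gives $O\ge\ell+\Gamma\ge3\ell-3$. If $I=1$, then $y\le X+1$, and \eqref{eq:O} gives $O\ge1+X(\Gamma-2\gamma)\ge3$. The net is nonnegative in both cases.

Apply changes 1), 2) and 4) to the low system, and round down the extra demands $T\ge1$. An integer extra demand has value at most $\max\{\eta/3,1/(s+2)\}$ per unit. An extra demand $T<1$ has value at most $\Pi(T)/(3s)$. Put $\alpha=s-1/\beta$, so that $1/\eta=s-\rho(\alpha)$. For $T<1$, every pair $(i,i')$ in the definition of $\Pi(T)$ has $i'\ge0$. Mapping it to $(i',si'-i)$ shows that $\Pi(T)\le\eta\,\Pi_{\alpha,\rho(\alpha)}(T/\beta)$. Divide all supplies and demands by $\beta$. Lemma~\ref{lem:refl} with $k=s$, multiplied by $\eta$, then says that the balance is nonnegative.

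\subsection{Regime 3: $\beta<1/(s-1)$}
We turn the low system into a $(P',\theta')$-system. Primed letters refer to $P'$. Put
\[
q_i=1+(s-1)i,\qquad\beta_0=t/q_t,\qquad U=1-(s-1)\beta,\qquad C=1-(s-1)\eta,\qquad\ts=C\sigma'.
\]
Then $q_i\beta-i=U(t+\theta'-i)$ and $q_i\eta-i=C(t+\mu'-i)$. Also $\beta_0<\beta$, $U\le1/q_t$ and $\ts\le1/(4q_t)$. From $q_{t+1}\eta+\ts D'=t+1$ and $D'=q_{t+1}D-s(t+1)$ we get
\begin{gather}
q_t(C-\ts\Delta')=\frac{q_t(1+s\ts)}{q_{t+1}}\ge\frac1s+\ts,\label{eq:I1}\\
\eta+\ts(D-1)=\frac{t+1+t\ts}{q_{t+1}}\le\frac{1+\beta_0}s.\label{eq:I2}
\end{gather}
In particular $\eta/D+\ts\le2/(s(D-1))$.

Weights in the new system are measured in units of $U$, and costs in units of $C$. We take $\nu'=q_t/(s-1)$, which is permitted because $\nu'\Delta'=d'-s/(s-1)\le\gamma'/(\ell-1)$. In the old units, an open slot on an edge of level $T$ then costs
\begin{equation}\label{eq:open}
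\ts+T/\ell .
\end{equation}

\emph{Step 1: open slots.} If there are open slots, then $D\ge4$ and $\ell\ge3p/2$. Suppose that one has $T_e\le-\beta/(D-1)$. Take $D$ copies of the system and join the copies of this slot to a new vertex with $x=1$ and $h=j=0$. No claim changes, and the balance per copy does not rise. For the other open slots, \eqref{eq:Lambda} gives $p\Lambda\ge3/(4-\beta)$. Hence $\Lambda\ge1/\ell$ and $\Lambda(1-\beta/3)\ge2/(3p)\ge\eta/D+\ts$. Every remaining fee is therefore at least $\ts+(T_e)_+/\ell$.

\emph{Step 2: high levels.} Take $T_0=1/q_t$, $\Pi(z)=\fl{q_tz}/q_t$ and tolls $\phi(\Pi(T))$. The bracket in \eqref{eq:net} is at least
\[
\frac{\ell t+\Gamma}{\ell q_t+\gamma}-\frac{t+1}{q_{t+1}}=\frac{D'(\ell-1)-2\ell}{(\ell q_t+\gamma)q_{t+1}}\ge0 .
\]
Pass to the low system and round each extra demand $T$ down to $\Pi(T)$. Add it to $u_v$, and add its toll to $\pi_v$. Every excess is now less than $1/q_t$, so all supplies are nonnegative. If $v$ has lost $I_v$ slots, then
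\begin{equation}\label{eq:pi}
u_v\ge Kh_v+I_v/q_t,\qquad\pi_v+\ts h_v\le u_v/s\ \ (\gamma\ge1),\qquad\pi_v\le u_v/2-c_v/3\ \ (\gamma=0).
\end{equation}

\emph{Step 3: blocks.} A \emph{block} is a component formed by the vertices and the edges of positive supply. Its \emph{ports} are its slots on edges of supply $0$. For a block, let $u,h,\pi,I$ denote sums over its vertices, and put
\[
X=\sum x_v,\qquad Z=\sum y_e+\sum z_v,\qquad g=q_Z-X,\qquad W=X\beta_0+u-Z .
\]
Its balance is $Z-X\eta-\pi$ plus its fees. Suppose that the block is a tree. Then $W$ is a multiple of $1/q_t$ and is less than $1/q_t$, so $x'=-q_tW$ is a nonnegative integer. Moreover
\[
g=\#\{\text{open slots}\}+\sum_e(\ell-1)(y_e-1)+\sum_vg_v,\qquad g_v=(s-1)z_v-x_v+1 .
\]
We have $g_v\ge2(x_v-1)$ if $\gamma\ge1$, and $g_v=K(x_v-1)-c_v\ge0$ if $\gamma=0$. Hence $g\ge0$. If $\gamma\ge1$ and $g=1$, the block has an open slot. We distinguish three cases.

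\textbf{Case 1 (a tree with $g=0$):} The block has $D+Z\Delta'+h-I$ ports, and $x'=Z-t-q_tu$. Replace it by one vertex with labels $x'$ and $h'=q_tu\Delta'+h-I\ge0$. The excess of the block is at least $U(\theta'-x')$. By \eqref{eq:I1} and \eqref{eq:pi}, its balance is at least $C(x'-\mu')+\ts h'$.

\textbf{Case 2 (a tree with $\gamma=0$ and $1\le g\le h+1$):} Put $u^*=u-g+1$, so that $x'=X-q_tu^*$. The block has $2+x'+h'$ ports, where $h'=q_tu^*+h-I\ge0$. Its excess is at least $-Ux'$. Its balance is $CX+g-1-\pi$, which is at least $Cx'+\ts h'$ by \eqref{eq:I1} and \eqref{eq:pi}. All edges have size two here. Merging this block into a neighboring vertex from Case 1 therefore just adds $(x',h')$ to the labels of that vertex. We perform such mergers for as long as possible.

\textbf{Case 3 (any other block):} We delete the block and leave its ports open. Let $L\ge0$ be minus the sum of the offers at the ports. By \eqref{eq:open}, the new open slots cost at most $\ts\cdot\#\{\text{ports}\}+L/\ell$. Let $k_v$ be the number of slots of $v$ inside the block, and put $H=\sum_v(h_v+2-k_v-x_v)$. Every vertex has $k_v\ge1$ or $x_v\ge2$, so $H\le h$. Since $\Delta\le D-2$, there are at most $X(D-1)+H$ ports. By \eqref{eq:I2}, the new cost exceeds the balance of the block by at most
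\begin{equation}\label{eq:short}
\frac{1-g+W}s+\frac L\ell-\text{fees}+\Big(\pi+\ts H-\frac us\Big).
\end{equation}
The last term is at most $0$ if $\gamma\ge1$, and at most $\ts H-\sum c_v/3$ if $\gamma=0$. We show that \eqref{eq:short} is not positive.

Suppose that the block is a tree, so that $W+L<1$. This settles the case $\gamma\ge1$, $g\ge2$, and the case $\gamma=0$, $g\ge h+2$. If $\gamma\ge1$ and $g=1$, the open slot has fee at least $(W+L)/\ell$. This suffices because $W\le0$.

Suppose that the block has a cycle. Let $L_v$ be the part of $L$ at $v$, and attach to $v$ the number $1+\xi_v+L_v-\sum_{e\ni v}y_e$. The sum of these numbers over a patch of the block is at most one more than the excess of a patch of the low system. Lemma~\ref{lem:tools}(ii) gives $\sum(1+\xi_v)+L\le s\sum y_e$, and hence
\[
1-g+W+L\le-\sum g_v .
\]
This settles $\gamma\ge1$. For $\gamma=0$ it bounds \eqref{eq:short} by $\ts H-\frac13\sum(x_v-1)$. Now attach to $v$ the number $h_v+1-k_v-2(x_v-1)$. Since $y_e\le K$, $z_v\le2K(x_v-1)$ and $u_v\ge Kh_v$, the sum over a patch is at most $1+\text{excess}/K$. Lemma~\ref{lem:tools}(ii) gives $H\le\sum(x_v-1)$, and $\ts\le1/4$ finishes this case.

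After these replacements, a component with no vertex from Case 1 contributes only nonnegative terms and can be discarded. What remains is a $(P',\theta')$-system. Its cost, multiplied by $C$, is at most the balance of the low system. The induction hypothesis shows that the balance is nonnegative. This proves the first assertion of Proposition~\ref{prop}.

\subsection{Construction of the Optimal Systems}
We build a reduced system with degrees $D$, demands $\beta$, supplies in $\{0,1\}$, and $\eta$ edges of supply $1$ per vertex. We take copies whenever divisibility requires it.

In Regime 1, start from an optimal system for $\rho_s(\beta)$, whose degrees are at most $\ce\beta+1\le D$. In Regime 2, start from an optimal graph for $\rho(s-1/\beta)$, whose degrees are at most $s$. Regard its nodes as edges and its links as vertices, and fill each edge to size $s$ with vertices of degree one. If a link allocated $z$ to a node, let that node now allocate $\beta(1-z)$ to the link, and $\beta$ to each added vertex. The total is at most $\beta s-\beta(s-1/\beta)=1$. In both regimes, raise all degrees to $D$ with edges of supply $0$ and size $\ell$. No patch has positive excess.

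In Regime 3, start from an optimal $(P',\theta')$-system and give its edges supply $0$. Replace each vertex of label $x$ by a tree with $t+x$ edges of supply $1$ and size $s$. This tree has excess $U(\theta'-x)>-U$, and each of its proper patches has excess at most $-U$. Hence every patch has excess at most $U\le1$.

Finally, replace each edge of supply $y$ by a cluster with $K-y$ vertices. Patch weights are at most $\theta K\le1$ in Regimes 1 and 2, and at most $\theta(K+1)\le1$ in Regime 3. The system is therefore feasible, and its cost is zero by \eqref{eq:bal}. This completes the proofs of Proposition~\ref{prop} and Theorem~\ref{thm:tree}.

\section{Network Resilience and the Cost of Deterrence}\label{sec:net}

\subsection{Shape of the Cost Function}
\begin{proof}[Proof of Theorem~\ref{thm:jump}]
By Theorem~\ref{thm:tree}, $\rho$ is nondecreasing on the rationals. Fixing the integer data in the first few steps of the recursion defines an open interval of values of $\alpha$, which we call a \emph{cylinder}. On it, $\rho=\Phi(\mu_P(\theta))$ for an increasing M\"obius map $\Phi$. Call $\Phi([0,1])$ the \emph{image} of the cylinder. Every irrational lies in a cylinder of every depth, and every rational lies in only finitely many cylinders.

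For fixed $K$, the ranges of $\eta$ from the three regimes tile $[0,D/s]$, up to endpoints. By \eqref{eq:mu}, the corresponding values of $\mu$ fill the interval from $\ell/(\ell+KD)$ to $s/(s+(K-1)D)$. Hence the images of the subcylinders tile $\Phi([\gamma/(\gamma+D),1])$, up to countably many points.

Each step of the recursion maps $[0,2]$ into itself, because an input in $[0,2]$ gives $0\le\eta\le(D+1)/s$. So $\Phi$ has no pole in $[0,2]$, and on $[0,1]$ its derivative is either nonincreasing or varies by a factor of at most $4$. If $\gamma\ge1$, then $\gamma/(\gamma+D)\ge1/7$, and the subcylinders miss at least $1/28$ of the image. If $\gamma=0$, the preceding step, if there is one, was in Regime 1 or 2. Then $\Phi$ has no pole in $[-1,2]$. The subcylinder in Regime 3 with $K=1$ and $t=0$ has $\gamma'=1$, and its image $\Phi([2/5,1/2])$ is at least $1/40$ of the whole.

Thus the total length of the images inside any one image decays geometrically with the depth. It follows that $\rho$ extends continuously to the irrationals and that its range has measure zero. A monotone function whose range has measure zero is the sum of its jumps. Finally, every interval contains a cylinder, and $\rho$ is not constant on a cylinder.
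\end{proof}

\subsection{From Covering Trees to Finite Networks}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} Every degree exceeds $b$, so $f\ge(b+1)n/2$. By continuity at the irrationals, it remains to prove $f\ge(\rho(\alpha)-o(1))n$ in the setting of (i) for rational $\alpha$. The lower bound in (ii) then follows by a diagonal argument. Let $Q$ be the denominator of $\alpha$. Take a resilient network, which we may assume has $O(n)$ links. Every set of $r+1$ nodes meets more than $a$ links.

Fix a large $B$ and then a much larger $k$. Call a set $S$ of at most $k$ nodes \emph{deficient} if it meets fewer than $\alpha|S|$ links. It then meets at most $(\alpha-1/(Qk))|S|$ links. For large $r$, a maximal family of disjoint deficient sets covers at most $r+1$ nodes. Otherwise some of these sets and at most $k$ nodes of bounded degree would give $r+1$ nodes that meet at most $a$ links. Delete the covered nodes and all nodes of degree above $B$, keeping their links as edges with open slots. This deletes $o(n)+O(n/B)$ nodes.

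Give the remaining nodes demand $\alpha$ and the links supply $1$. By Hall's theorem, every set of at most $k$ nodes has an allocation. So no patch with at most $k$ vertices has positive excess. Iterate \eqref{eq:claim} for $B$ rounds, starting from zero. Only such patches are involved. Hence the iterates are nondecreasing multiples of $1/Q$ whose sum on each edge is at most $1$. Some round therefore changes only $O(n/B)$ of them. After we delete the nodes concerned, the iterates of that round form a supersolution, and the system is feasible. Theorem~\ref{thm:tree} gives $|E|\ge\rho(\alpha)(n-o(n)-O(n/B))$. Let $B\to\infty$.

\emph{Upper bound.} Let $\alpha'\ge\alpha^*$ be rational, and let $\varepsilon>0$ be small. Take a connected optimal graph for $\rho(\alpha')$ as constructed above. Its degrees exceed $\alpha'$, and it has more links than nodes. Pass to a finite connected cover of girth at least $1/\varepsilon$, and let $G$ be a random $N$-fold lift of this cover.

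Amit and Linial \cite{al} proved that random lifts of a connected graph with more links than nodes have edge expansion at least a positive constant, with probability tending to $1$. Also, the expected number of $k$-sets that span more than $(1+\varepsilon)k$ links is at most $(B(k/N)^\varepsilon)^k$ for $k\le N/4$, where $B$ is a constant. So we may assume that $G$ is an expander in which every set $S$ of $o(N)$ nodes spans at most $(1+\varepsilon)|S|$ links.

Remove $o(N)$ links and suppose that $c+1\ge2$ components remain. By expansion, the union $S$ of the $c$ smallest components has $o(N)$ nodes. A component of $G[S]$ with a cycle has at least $1/\varepsilon$ nodes, so $G[S]$ has cycle rank at most $2\varepsilon|S|$. Lifting a spanning forest of $G[S]$ shows that $S$ meets at least $(\alpha'-2\varepsilon)|S|$ links. At most $(1+2\varepsilon)|S|-c$ of them survive. The number of removed links is therefore at least
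\[
(\alpha'-1-4\varepsilon)|S|+c\ge(\alpha'-4\varepsilon)c .
\]
If $G[S]$ has a cycle, the left side exceeds $b$ for small $\varepsilon$. If it has none, each of its trees has more than $\alpha'\ge b$ boundary links. Hence $G$ is resilient whenever $a<(\alpha'-4\varepsilon)(r+1)$ and $a=o(N)$. To reach exactly $n$ nodes, add $O(1)$ nodes and join each to $a+b+1$ old ones.

For (ii), and for (i) with $\alpha<b$, take $\alpha'=\alpha^*$ if this number is rational. In all other cases let $\alpha'$ decrease to $\alpha^*$.
\end{proof}

\section{Case Studies}\label{sec:cases}
Table~\ref{tab} compares the optimum with the linear interpolation between regular networks.

\begin{table}[h]
\[
\begin{array}{c|ccccccccc}
\alpha&4/3&7/5&3/2&5/3&2&7/3&5/2&8/3&3\\\hline
\rho(\alpha)&6/5&5/4&4/3&10/7&3/2&9/5&15/8&51/26&2\\
(\alpha+1)/2&7/6&6/5&5/4&4/3&3/2&5/3&7/4&11/6&2
\end{array}
\]
\caption{Optimal number of links per node.}\label{tab}
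\end{table}

\textit{Example:} For $\alpha=5/2$, a quarter of the nodes have degree $3$, and no two of them are adjacent. Every other node has degree $4$ and exactly one neighbor of degree $3$.

For an integer $q\ge1$ and $1/(q+1)\le\theta\le1$, Definition~\ref{def:rec} reduces to the self-similarity
\[
\rho(q+\theta)=\frac{q+1}2\Big(1+\frac1{2q+3-2\rho(q+2-1/\theta)}\Big).
\]
Letting $K\to\infty$ in \eqref{eq:mu} gives $\rho(q+)-\rho(q)=(q-1)/(4q+2)$. For large $q$, an arbitrarily small increase of the ratio beyond $q$ thus costs almost half as much as an increase to $q+1$.

Periodic expansions give irrational values. For $\alpha=3-\sqrt{8/3}$ the recursion alternates between the schemes $(2,2,1)$ and $(2,3,1)$, and it yields $\rho(\alpha)=(14-\sqrt{61})/5$.

\section{Conclusion}\label{sec:concl}
We have determined how many links per node deter an attacker when the security level is fixed and the repair budget is large but sublinear in the size of the network. The answer depends on the arithmetic of the ratio between the attack and repair budgets, and it grows only by jumps. The exact optimum for a fixed repair budget, and for a repair budget proportional to $n$, is not determined here.

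\appendices
\section{Proof of Lemma~\ref{lem:refl}}
Here $d,\theta,K,\mu,\sigma,\omega$ and $\Pi=\Pi_{\alpha,\rho}$ refer to the pair $(2,\alpha)$, with $\mu=1$ for integer $\alpha$. Thus $\fl L=k-d$ and $2(k-\rho)=k+\fl L-\mu$. Put
\[
F(\delta)=\frac{\Pi(\delta)}{2k}\ \text{ in the exceptional case},\qquad F(\delta)=\frac{(\fl\delta-\mu/3)_+}{2k}\ \text{ otherwise}.
\]
Then $\Pi/(3k)\le F\le\Pi/(2k)$. The \emph{debt} of $v$ is $\kappa i_v+F(\delta_v)$. Fill all edges to size $k$ with open slots. Let $M$ be $\sum(\deg v-1)$ plus the number of open slots, so that $M=k|E|-|V|$. It suffices to show that $M-\text{debts}\ge\rho|E|$.

The \emph{load} of an edge is its size minus its supply, which is initially $\alpha$. A slot is \emph{rich} if its offer is at least $1$. To \emph{release} a rich slot, we make it open, record the minimum $o$ of its offer and $k$, and issue the \emph{credit} $\frac12+\Pi(o-1)/(2k)$. Steps 1--3 below do not increase $M-\text{debts}-\text{credits}$. They do not lower any offer or raise the level of any edge. In particular, the edge of a released slot keeps a level of at most $-o$.

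\emph{Step 1.} Apply the following rules for as long as possible, recomputing the claims each time. In each rule the old claims remain a supersolution. All offers are at most $L$.
\begin{itemize}
\item If $i_v\ge1$ and $v$ has a rich slot, release it. Lower $i_v$ by $1$ and raise $\delta_v$ by $L-o$. The credit plus the increase of $F$ is at least
$\max\{\frac12,\frac{k-\rho-1}{k}\}\ge\kappa$.
\item If a rich slot of $v$ has $o\le\delta_v$, release it and lower $\delta_v$ by $o$. The debt falls by at most $\ce o/(2k)\le1/2$.
\item If neither rule applies to $v$ and it has at least three rich slots, release them and delete $v$. Then $M$ rises by $1$, the credits rise by at least $3/2$, and a debt of at most $1/2$ disappears.
\end{itemize}

\emph{Step 2.} At each vertex choose a slot of largest offer, on an edge $e^*$. Move every other slot that is not rich to a new vertex of demand $1$. Join the new vertex to $e^*$ by a new slot, and raise the supply of $e^*$ by $1$. This changes neither $M$ nor any load. If the moved slot has offer $o$ and lies on $e$, give the new slot the claim $1-o$ and add $o$ to the claim of the chosen slot. We have $T_{e^*}\le T_e$ by \eqref{eq:level}, so these numbers form a supersolution with the same edge levels.

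Every vertex now has degree $1$ or $2$. A vertex of degree $2$ with positive debt has two rich slots, $i_v=0$ and $\delta_v<L$. Lower each $\delta_v$ to the least number with the same value of $\Pi$.

\emph{Step 3.} Recompute the claims. Suppose that a vertex of degree $2$ with $\delta>0$ has a slot of claim $0$. Its other slot then offers at least $1+\delta$. Delete the vertex and release both slots, which gives credits of at least $1+F(\delta)$. Repeat for as long as possible.

\emph{Step 4.} Call the remaining vertices of degree $2$ with $\delta>0$ \emph{ties}. Both claims of a tie are positive. An optimal patch is finite and grows through every slot of positive claim. Hence the ties join the edges into trees, which we call \emph{groups}, and each group has a single level.

Consider a group with $m$ ties and $J$ released slots, so that $J\le k+(k-2)m$. Let $1+w\le k$ be its largest recorded number, with $w=0$ if $J=0$. Each tie of the group has $\delta>w$, since its claims are positive. Merge the group and its vertices of degree one into a single edge, subtracting the absorbed demands from the total supply. Lower this supply by a further $w$. If $J\ge1$, all offers of the merged edge remain at least $1$. All remaining vertices have degree $2$ and demand $1$, so the system is still feasible. The merged edge has load
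\begin{equation}\label{eq:load}
\alpha+w+\sum_{\text{ties}}(\alpha-1+\delta)+\sum_{\text{degree one}}(iL+\delta).
\end{equation}

In each group set aside $J_0\le J$ released slots, where $J_0$ is chosen below. Join the other released slots in pairs by new vertices of demand $1$, using two copies of the system if necessary. Now exchange roles. Each merged edge becomes a vertex whose demand is its load. Each vertex becomes an edge of size two, and each open slot becomes an edge of size one, all of supply $1$. Replacing every allocated amount $z$ by $1-z$ shows that this system is feasible. Delete the $J_0$ edges that were set aside and lower the demand by $J_0$.

We apply Lemma~\ref{lem:hall} to this system. It has $M-\sum(m+J/2+J_0/2)$ edges, where $M$ is taken at the end of Step 3. For a group, let $R$ be the amount by which its term in Lemma~\ref{lem:hall} exceeds $\rho$. It suffices to prove
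\begin{equation}\label{eq:goal}
R+\frac{J_0}2\ \ge\ m(\rho-1)+\frac{J\,\Pi(w)}{2k}+\text{debts of the absorbed vertices}.
\end{equation}

A vertex of degree one contributes $\omega(i\fl L+\Pi(\delta))$ to $R$. This pays its debt, because $\omega\ge1/3$ and $\omega\fl L\ge\frac{k-\rho}{k+2}$. Indeed, if $\fl L\ge2$, the last fraction is at most $\fl L/4$. If $\fl L=1$, it equals $(k+1-\mu)/(2k+4)$. In that case either $\omega=1/2$, or $\omega=(k-1+\mu)/(2k)$ with $k\ge4$ and $\mu\ge1/5$. It remains to treat the ties and the term with $w$.

\textbf{Case 1 (not exceptional):} Each $\delta$ is a positive integer. Write the term of a tie in \eqref{eq:load} as $\alpha+(\delta-1)$. The summand $\alpha$ contributes at least $\rho-1+F(1)$ to $R$. For integer $\alpha$ this holds because it contributes $\rho-1/2$. Otherwise it contributes
\[
(d-1)\omega=\rho-1+\frac{1-\mu}{d+1},
\]
and a further $\mu/(3d)$ if $K=1$. Since $k\ge d+1$, this suffices when $K=1$ or $\mu\le1/2$. If $K\ge2$, then $KD-\ell=3K-2\ge2\eta$, so $\mu\le1/2$ by \eqref{eq:mu}.

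There remain $A=\fl w+\sum(\delta-1)$ units of demand, and the amount still due is $(J\fl w+\sum(\delta-1))/(2k)$. Take $J_0=\min\{J,A\}$, which provides $J_0/2+\omega(A-J_0)$. Since $\fl w\le\delta-1$ for every tie, the amount due is at most $A/2$. Since $\fl w\le k-1$, it is also at most $J/2+(A-J)/(2k)$. One of these two bounds gives \eqref{eq:goal}.

\textbf{Case 2 (exceptional):} Put $\epsilon=\rho-1\le1/2$ and $J_0=0$. Then $R$ contains $\Pi(w)/2$, a term $(\epsilon+\Pi(\delta))/2$ for each tie, and the term $\epsilon c/6$, where $c=\min\{(x-1)_+,\fl{j/2}\}$. Every jump of $\Pi$ is at least $\epsilon$ by Lemma~\ref{lem:num}, so $\Pi(w)\le\Pi(\delta)-\epsilon$. Charge $k$ released slots to the term $\Pi(w)/2$, and $k-2$ to each tie. A tie is then left with a surplus of at least $(\Pi(\delta)-2\epsilon)/(2k)$. This is nonnegative unless $\delta=\theta$.

Suppose that $m_0\ge1$ ties have $\delta=\theta$. Then $\Pi(w)=0$, and each of these ties is short by $\epsilon/(2k)\le\epsilon/6$. A tie with $\delta\ge1$ now has surplus at least $\Pi(\delta)/3-1/4\ge\epsilon\fl\delta/6$. It therefore suffices to show that $c\ge m_0-\sum_{\text{ties}}\fl\delta$. Clearly $j\ge2m_0$. Each of the $m+1$ edges of the group has a rich slot at a tie. So after it absorbs its vertices of degree one, its supply is at least $1$. Its size is then at least $3$ plus the integer demand contributed by these vertices. Merging removes $2m$ slots, and hence $x\ge m+1-\sum_{\text{ties}}\fl\delta$. This proves \eqref{eq:goal} and the lemma. \qed

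\end{document}
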